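# LOCAL PROPERNESS AT RESONANCE FOR QUASILINEAR SYSTEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the second order test for local properness in optimal periodic control survives resonance. The period is fixed, the semigroup is compact, and the steady state has an interior control and a normal multiplier. Let $n_k$ be the number of negative directions of the second variation at the $k$-th harmonic, and $r_k$ the number of uncontrollable modes at that frequency. If $r_0=0$ and $n_d+n_{2d}+\dots>r_d+r_{2d}+\dots$ for some $d\ge1$, the steady state is locally proper. If this condition fails at a locally optimal steady state, then no nearby periodic process is better in some $C^\infty$ problem with the same linearization and the same Hessian of the Hamiltonian, enlarged by a stable filter.

## 1. INTRODUCTION

For a fixed period $\tau>0$ we consider the problem

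Minimize

(1.1) $\quad J(y,u):=1/\tau\int_0^\tau g(y(t),u(t))\,dt\qquad$ s.t.

(1.2) $\quad y'(t)=Ay(t)+f(y(t),u(t)),\quad t\in[0,\tau]$

(1.3) $\quad y(0)=y(\tau)$

(1.4) $\quad u:[0,\tau]\to\Omega$ strongly measurable.

Here $A$ generates a strongly continuous semigroup, compact for $t>0$, on a real Hilbert space $Y$, and $\Omega$ is a bounded subset of a separable Banach space $U$. Solutions are understood in the mild sense. A pair $x=(y,u)$ satisfying (1.2) - (1.4) is called a periodic process, and is extended periodically to $\mathbb R$.

We fix $x^0=(y^0,u^0)\in\mathcal D(A)\times U$, near which $f$ and $g$ are twice continuously Fréchet differentiable, and $p\in\mathcal D(A^*)$. With $H:=g+\langle p,f\rangle$ we assume throughout that

(1.5) $\quad Ay^0+f(x^0)=0,\qquad u^0\in\operatorname{int}\Omega,$

(1.6) $\quad A^*p+\partial_yH(x^0)=0,\qquad \partial_uH(x^0)=0.$

These are the first order conditions for minimizing $g$ over steady states. We call $x^0$ *locally proper* if every $L^\infty$-neighbourhood of $x^0$ contains a periodic process with $J<g(x^0)$. The case of interest is that $x^0$ is locally optimal among steady states.

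The Π-test of Bittanti, Fronza and Guardabassi [5] infers local properness from a single negative direction of the second variation. Bernstein and Gilbert [4] proved it for ordinary differential systems under normality conditions. Colonius [8, Theorem 3.6] extended it to (1.1) - (1.4), assuming that the linearized equation has no nontrivial $\tau$-periodic solution. Eigenvalues on the imaginary axis at nearby parameter values appear in [9] as a source of local properness.

We ask what remains of the test when the nonresonance assumption of [8] is dropped. Abnormal problems have been treated by second order conditions of Fritz John type, cp. Bernstein [3] and [8, Theorem 3.3]. The refinements in [1], [2] compare the index of the second variation with the corank of the constraints. All these conditions ask for *some* nontrivial multiplier with certain properties. An uncontrollable resonant mode supplies an abnormal multiplier. If the equation of this mode has no quadratic terms, that multiplier has zero second variation, and the conditions give no information.

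Nevertheless the question has a complete answer in terms of two sequences, defined in section 2. The number $n_k$ counts the negative directions of the second variation at frequency $2\pi k/\tau$, and $r_k$ counts the uncontrollable modes at this frequency. The decisive condition is

(1.7) $\quad r_0=0\quad$ and $\quad\displaystyle\sum_{j\ge1}n_{jd}>\sum_{j\ge1}r_{jd}\quad$ for some integer $d\ge1$.

Section 2 shows that (1.7) implies local properness, with a gain that persists under small autonomous perturbations of $f$. For interior $u^0$ this contains the test of [8], where all $r_k$ vanish.

Section 3 shows that no weaker condition on the linearization and on $H''(x^0)$ suffices. The counterexamples are $C^\infty$ and in general use additional stable states. They are finite dimensional if the given problem is finite dimensional and nondegenerate and satisfies the strengthened Legendre condition. For a Hilbert control space we also find the exact gain that these data guarantee. Section 4 gives an example.

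The topological input is the known criterion for equivariant maps between spheres [6], [10], [11]. Combining a Lyapunov-Schmidt reduction with time shifts is a familiar device in the theory of periodic orbits, cp. [10]. The use of a stable linear filter followed by a static nonlinearity is borrowed from approximation theory for systems, cp. [7]. To our knowledge, condition (1.7) and its converse are new even for ordinary differential systems.

## 2. A COUNTING TEST FOR LOCAL PROPERNESS

After a translation we may assume $x^0=0$, $f(0)=0$ and $g(0)=0$. Put

$$X:=Y\times U,\quad \omega:=2\pi/\tau,\quad A_0:=A+\partial_yf(0),\quad B:=\partial_uf(0),\quad q:=H''(0).$$

The semigroup $S(t)$ generated by $A_0$ is compact for $t>0$, so $A_0$ has compact resolvent [12, Chapters 2 and 3].

We write $M$ for the mean value over a period, $\hat x_k:=M[xe^{-ik\omega t}]$ and $\|x\|_2^2:=M|x|^2$. The space of continuous $\tau$-periodic functions with values in $Y$ is $C_\tau(Y)$, and similarly for $X$. In the complexified spaces, inner products are linear in the first argument and $q$ is extended bilinearly.

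For $k\in\mathbb Z$ define the complex spaces

$$\mathcal N_k:=\{(y,u):\ y\in\mathcal D(A),\ ik\omega y=A_0y+Bu\},$$

$$W_k:=\{w\in\mathcal D(A^*):\ A_0^*w=-ik\omega w,\ \langle Bu,w\rangle=0\text{ for all }u\}.$$

Let $\Pi_k(x):=q(x,\bar x)$ for $x\in\mathcal N_k$. Let $n_k\le\infty$ be the supremum of the dimensions of subspaces on which $\Pi_k$ is negative definite, and let $r_k:=\dim W_k$.

If $ik\omega\notin\sigma(A_0)$, then $r_k=0$ and $\Pi_k$ is the usual Π-form. The set $K:=\{k\in\mathbb Z: ik\omega\in\sigma(A_0)\}$ is finite, because $\ker(I-S(\tau))$ has finite dimension. Hence $\sum_kr_k<\infty$. If $r_0=0$ and $x^0$ is locally optimal among steady states, the existence of $p$ with (1.6) follows from the Lagrange multiplier theorem.

We begin with the inhomogeneous linearized equation

(2.1) $\quad y'=A_0y+Bu+\psi.$

**Lemma 2.1** Let $x=(y,u)$ be a $\tau$-periodic solution of (2.1), with $u$ and $\psi$ essentially bounded. Then for all $k$ one has $\hat y_k\in\mathcal D(A)$ and

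(2.2) $\quad ik\omega\hat y_k=A_0\hat y_k+B\hat u_k+\hat\psi_k,$

(2.3) $\quad \hat\psi_k\perp W_k.$

Furthermore

(2.4) $\quad M[g'(0)x]=M\langle p,\psi\rangle.$

*Proof:* For $w\in\mathcal D(A^*)$ the function $\langle y,w\rangle$ is absolutely continuous, with derivative $\langle y,A_0^*w\rangle+\langle Bu+\psi,w\rangle$. Taking Fourier coefficients gives (2.2), since $A_0^{**}=A_0$. Pairing (2.2) with $w\in W_k$ gives (2.3). By (1.6), $g'(0)x=-\langle A_0^*p,y\rangle-\langle p,Bu\rangle$, so (2.4) follows from (2.2) with $k=0$. □

Let $P_k$ be the orthogonal projection onto $W_k$, and let $P\psi:=\sum_kP_k\hat\psi_k\,e^{ik\omega t}$. The next lemma shows that $P\psi$ is the only obstruction to solving (2.1).

**Lemma 2.2** There is a bounded linear operator $G:C_\tau(Y)\to C_\tau(X)$, commuting with time shifts, such that $(y,u)=G\psi$ solves $y'=A_0y+Bu+\psi-P\psi$.

*Proof:* Suppose first that $\hat\psi_k=0$ for all $k\in K$. On the finite dimensional space $\ker(I-S(\tau)^*)$ the semigroup $S(t)^*$ is $\tau$-periodic. Hence this space is spanned by vectors $w$ with $A_0^*w=-ik\omega w$, $k\in K$. For such $w$,

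$$\Big\langle\int_0^\tau S(\tau-s)\psi(s)\,ds,\ w\Big\rangle=\tau\langle\hat\psi_k,w\rangle=0 .$$

By the Fredholm alternative, $y'=A_0y+\psi$ has a periodic solution. By (2.2), the terms $\hat y_ke^{ik\omega t}$ with $k\in K$ solve the homogeneous equation, and we subtract them. The resulting solution is determined by $\hat y_k=(ik\omega-A_0)^{-1}\hat\psi_k$ for $k\notin K$. So it depends linearly on $\psi$, commutes with shifts, and is a bounded function of $\psi$ by the closed graph theorem. Put $G\psi:=(y,0)$.

Now let $k\in K$. The range of $(y,u)\mapsto(ik\omega-A_0)y-Bu$ contains the range of $ik\omega-A_0$, which is closed and has finite codimension. It is therefore closed and equals $W_k^\perp$. We obtain a bounded right inverse $G_k$ on $W_k^\perp$ by using the pseudo-inverse of $ik\omega-A_0$ on the range of that operator, and any linear right inverse on a finite dimensional complement. Choose $G_0$ real and $G_{-k}$ conjugate to $G_k$, and put

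$$G(\hat\psi_ke^{ik\omega t}):=G_k(I-P_k)\hat\psi_k\,e^{ik\omega t}.$$

Together with the first part, this defines $G$ by linearity. □

Given positive integers $k_1,\dots,k_N$ and $m_1,\dots,m_R$, called weights, let $t\in\mathbb R$ act on $\mathbb C^N$ and $\mathbb C^R$ by

$$(t\cdot v)_j=e^{ik_j\omega t}v_j,\qquad (t\cdot w)_l=e^{im_l\omega t}w_l .$$

Our analysis rests on the following Borsuk-Ulam theorem and its converse.

**Theorem 2.3** Let $N\ge1$. A continuous map $\Psi$ from the unit sphere of $\mathbb C^N$ to the unit sphere of $\mathbb C^R$ with $\Psi(t\cdot v)=t\cdot\Psi(v)$ exists if and only if

$$\#\{j: d\text{ divides }k_j\}\le\#\{l: d\text{ divides }m_l\}\qquad\text{for all }d\ge1 .$$

*Proof:* This is [6, Theorem 1.1 and Corollary 3.3] for the circle group. For necessity see also [10], [11]. □

We can now prove the test.

**Theorem 2.4** If (1.7) holds, then $x^0$ is locally proper. More precisely, there are $c,\kappa,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Let $e$ be any map from the ball $\{x\in X:|x|\le\varepsilon\}$ to $Y$ with $|e|\le\kappa\varepsilon^2$ and Lipschitz constant at most $\kappa$. Then the problem with $f+e$ in place of $f$ has a continuous periodic process satisfying

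(2.5) $\quad\|x\|_\infty\le\varepsilon,\qquad J(x)\le-c\varepsilon^2 .$

*Proof:* Replacing $\tau$ by $\tau/d$ replaces $n_k,r_k$ by $n_{kd},r_{kd}$. A process of period $\tau/d$ also has period $\tau$, with the same cost. So we may assume $d=1$.

Let $R:=\sum_{k\ge1}r_k$ and $N:=R+1$. By (1.7) there are $k_j\ge1$ and $a_j\in\mathcal N_{k_j}$, $j=1,\dots,N$, such that for each $k$ the vectors $a_j$ with $k_j=k$ form a basis of a subspace on which $\Pi_k$ is negative definite. For $v\in\mathbb C^N$ with $|v|=1$ put

$$h_v(t):=\operatorname{Re}\sum_jv_ja_je^{ik_j\omega t}.$$

This function solves (2.1) with $\psi=0$, and $h_{s\cdot v}(t)=h_v(t+s)$. Moreover

$$Mq(h_v,h_v)=\tfrac12\sum_k\Pi_k\Big(\sum_{k_j=k}v_ja_j\Big)<0 .$$

After scaling the $a_j$ we have $\|h_v\|_\infty\le1/2$ and $Mq(h_v,h_v)\le-4c$ for all $v$, with some $c>0$.

Let $\rho(x):=f(x)-f'(0)x$. There is $C$ such that, on the ball of small radius $\varepsilon$, the map $\rho$ is bounded by $C\varepsilon^2$ and has Lipschitz constant $C\varepsilon$. Choose $\kappa$ and $\varepsilon_0\le1$ so that

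$$\kappa\|G\|\le1/4,\qquad \kappa|p|\le c/2,\qquad C\varepsilon_0\|G\|\le1/4,$$

and so that $\Omega$ contains the $\varepsilon_0$-ball. The right hand side of

(2.6) $\quad x=\varepsilon h_v+G[\rho(x)+e(x)]$

is then a contraction of the closed $\varepsilon$-ball of $C_\tau(X)$. Its fixed point $x_v$ depends continuously on $v$, and $\|x_v-\varepsilon h_v\|_\infty\le\|G\|(C+\kappa)\varepsilon^2$. Since $\rho$ and $e$ are autonomous, uniqueness gives $x_{s\cdot v}(t)=x_v(t+s)$.

By Lemma 2.2, $x_v=(y,u)$ solves

$$y'=Ay+f(x_v)+e(x_v)-F(v),\qquad F(v):=P[\rho(x_v)+e(x_v)].$$

Because $r_0=0$, the Fourier coefficients of positive index identify the range of $P$ with $\bigoplus_{k\ge1}W_k\cong\mathbb C^R$. Time shifts act on this space with positive weights, and $F(s\cdot v)=s\cdot F(v)$. If $F$ had no zero, $F/|F|$ would contradict Theorem 2.3, since $N>R$. Thus $F(v)=0$ for some $v$, and $x:=x_v$ is a periodic process.

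Finally, (2.4) with $\psi=\rho(x)+e(x)$ gives

$$J(x)=M[H(x)-H'(0)x]+M\langle p,e(x)\rangle\le\tfrac12\varepsilon^2Mq(h_v,h_v)+o(\varepsilon^2)+\tfrac c2\varepsilon^2 .$$

The remainder is uniform in $v$ and $e$. Decreasing $\varepsilon_0$, we obtain (2.5). □

**Remark:** Suppose that $r_0=0$ and that $x^0$ is not locally proper. Then $\sum_{k\ge1}n_k$ is finite, and every $k\ge1$ with $n_k>0$ divides some $m\ge1$ with $r_m>0$. In particular, resonance at nonzero frequencies cannot invalidate the Π-test if infinitely many harmonics are negative.

The same construction gives the usual steady state condition.

**Lemma 2.5** If $r_0=0$ and $x^0$ is locally optimal among steady states, then $n_0=0$.

*Proof:* Otherwise there is a real $h\in\mathcal N_0$ with $q(h,h)<0$, and we may assume $|h|\le1/2$. Solve (2.6) with $e=0$ and with $h$ in place of $h_v$. By uniqueness the solution $x$ is constant. Hence $P\rho(x)=P_0\rho(x)=0$, and $x$ is a steady state. As above, $g(x)<0$ for small $\varepsilon$. □

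## 3. NECESSITY OF THE COUNTING CONDITION

Condition (1.7) involves only the linearization and the form $q$. We first specify which problems share these data.

**Definition 3.1** A *realization* is a problem of the form (1.1) - (1.4) with the given $\tau$ and $\Omega$, with state $(y,\xi)\in Y\times Z$, integrand $\tilde g(x)$, and equations

$$y'=Ay+\tilde f(x,\xi),\qquad \xi'=A_Z\xi+Lx,\qquad x=(y,u),$$

subject to the following conditions.

(i) $Z$ is a Hilbert space, possibly $\{0\}$. The operator $L$ is bounded and linear, and $A_Z$ generates an exponentially stable semigroup which is compact for $t>0$.

(ii) $\tilde f$ and $\tilde g$ are $C^2$ near the origin and vanish there. Their derivatives at the origin are $(x,\xi)\mapsto f'(0)x$ and $g'(0)$.

(iii) The Hessian of $\tilde g+\langle p,\tilde f\rangle$ at the origin is the form $(x,\xi)\mapsto q(x,x)$.

The given problem is a realization with $Z=\{0\}$. In every realization $(p,0)$ satisfies (1.6). Since $ik\omega-A_Z$ is invertible, $\mathcal N_k$ is replaced by the graph of $(ik\omega-A_Z)^{-1}L$ over $\mathcal N_k$, and $W_k$ by $W_k\times\{0\}$. Hence all realizations have the same numbers $n_k$ and $r_k$.

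Call a $C^\infty$ map *flat* if it vanishes at the origin together with all its derivatives.

**Theorem 3.2** Suppose that $r_0>0$, or that $n_0=0$ and (1.7) fails. Then there is a realization with

(3.1) $\quad\tilde g(x)=g'(0)x+\tfrac12q(x,x),\qquad \tilde f(x,\xi)=f'(0)x+\text{a flat map},$

in which $J\ge0$ for every periodic process with $\|x\|_\infty\le1$.

The main case is $r_0=n_0=0$, with

(3.2) $\quad\displaystyle\sum_{j\ge1}n_{jd}\le\sum_{j\ge1}r_{jd}\quad$ for all $d\ge1$.

We prepare for this case now. The plan is to let a filter estimate the component of a process along the negative directions. This estimate then drives the resonant modes in such a way that periodicity fails unless the component is zero.

By (3.2), $N:=\sum_{k\ge1}n_k$ is finite. Suppose for the moment that $N\ge1$. Choose $a_j\in\mathcal N_{k_j}$, $j=1,\dots,N$, with $n_k$ vectors for each $k\ge1$, such that $q(a_i,\bar a_j)=-\delta_{ij}$ whenever $k_i=k_j$. Put $\ell_j(x):=-q(x,\bar a_j)$ and $\ell:=(\ell_1,\dots,\ell_N)$.

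For $x\in\mathcal N_k$, $k\ge0$, the vector $x^+:=x-\sum_{k_j=k}\ell_j(x)a_j$ is $\Pi_k$-orthogonal to the $a_j$ with $k_j=k$. By the definition of $n_k$,

(3.3) $\quad\displaystyle\Pi_k(x)=\Pi_k(x^+)-\sum_{k_j=k}|\ell_j(x)|^2,\qquad\Pi_k(x^+)\ge0 .$

With a bounded periodic function $x$ we associate the vector $v=v(x)\in\mathbb C^N$ given by $v_j:=\ell_j(\hat x_{k_j})$.

Let $Z$ be the space of square summable sequences in $\mathbb C^N$, regarded as a real Hilbert space. As the filter we take

(3.4) $\quad\xi_n'=-n\xi_n+\ell(x)/n,\qquad n=1,2,\dots$

It satisfies condition (i) of Definition 3.1.

**Lemma 3.3** For every $\delta>0$ there is a bounded linear map $\Lambda:Z\to\mathbb C^N$, depending on finitely many coordinates, with the following property. If $x$ is bounded and $\tau$-periodic, and $\xi$ is the periodic solution of (3.4), then

$$|\Lambda\xi(t)-t\cdot v(x)|\le\delta\|x\|_2\qquad\text{for all }t .$$

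*Proof:* We have

$$\xi_n(t)=\frac1{n(1-e^{-n\tau})}\int_0^\tau e^{-ns}\ell(x(t-s))\,ds,\qquad (t\cdot v)_j=\frac1\tau\int_0^\tau e^{ik_j\omega s}\ell_j(x(t-s))\,ds .$$

By the Stone-Weierstrass theorem, each kernel $e^{ik_j\omega s}$ is a uniform limit on $[0,\tau]$ of linear combinations of the functions $e^{-ns}$, $n\ge1$. Take for $(\Lambda\xi)_j$ the corresponding combination of the $j$-th components of the $\xi_n$. □

Next choose $w_l\in W_{m_l}$, $l=1,\dots,R$, forming bases of the spaces $W_k$, $k\ge1$. The $2R$ vectors $w_l,\bar w_l$ are linearly independent, since they form bases of subspaces of distinct eigenspaces of $A_0^*$. Hence $y\mapsto(\langle y,w_l\rangle)_l$ maps the real space $Y$ onto $\mathbb C^R$. Let $E:\mathbb C^R\to Y$ be a real linear right inverse of this map.

By (3.2) and Theorem 2.3, there is an equivariant map $\Psi$ between the unit spheres for the weights $k_j$ and $m_l$. Choose a smooth map $\Phi$ on the sphere of $\mathbb C^N$ with $|\Phi-\Psi|\le1/2$. Extend both maps to $\mathbb C^N\setminus\{0\}$, positively homogeneous of degree zero. Then $\operatorname{Re}\langle\Phi(z),\Psi(z)\rangle\ge1/2$. By uniform continuity there is $\eta\in(0,1)$ such that

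(3.5) $\quad z\ne0$ and $|z-v|\le\eta|z|$ imply $v\ne0$ and $\operatorname{Re}\langle\Phi(z),\Psi(v)\rangle>0$.

We shall use realizations consisting of the integrand in (3.1), the filter (3.4), and the equation

(3.6) $\quad y'=A_0y+Bu+E\varphi(\xi)$

with a flat map $\varphi:Z\to\mathbb C^R$.

**Lemma 3.4** Every periodic process of such a realization satisfies

(3.7) $\quad J=\tfrac12Mq(x,x)+M\langle p,E\varphi(\xi)\rangle .$

If $v=v(x)\ne0$, then also

(3.8) $\quad M\langle\varphi(\xi(t)),\Psi(t\cdot v)\rangle=0 .$

*Proof:* Formula (3.7) is (2.4). By (2.3) and $\langle E\varphi,w_l\rangle=\varphi_l$, we have $M[\varphi_l(\xi(t))e^{-im_l\omega t}]=0$ for each $l$. Since $\Psi_l(t\cdot v)=e^{im_l\omega t}\Psi_l(v)$, this gives (3.8). □

*Proof of Theorem 3.2:* Let first $r_0>0$, and choose a real $w\in W_0$, $w\ne0$. The space $Y$ is separable because $A$ has compact resolvent. So the unit ball of $X^*$ contains a sequence $(\lambda_i)$ separating the points of $X$. Put $\nu(x):=\sum_i2^{-i}\lambda_i(x)^2$. Take $Z=\{0\}$ and

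$$\tilde f(x):=f'(0)x+e^{-1/\nu(x)}w,\qquad \tilde f(0):=0 .$$

By (2.3), a periodic process satisfies $Me^{-1/\nu(x)}=0$. Hence $x=0$ is the only periodic process.

Now let $r_0=n_0=0$ and assume (3.2). Suppose that $N\ge1$. Let $\Lambda_i$ be given by Lemma 3.3 with $\delta=\eta2^{-i}$. Let $\chi$ be a smooth function which is zero on $[0,1]$, positive on $(1,\infty)$ and constant on $[2,\infty)$. The maps

$$\varphi^i(\xi):=\chi(2^i|\Lambda_i\xi|)\,\Phi(\Lambda_i\xi),\qquad i=1,2,\dots,$$

vanish near the origin and have bounded derivatives of all orders. Choose $c_i>0$ such that $c_i\varphi^i$ and its derivatives up to order $i$ are bounded by $2^{-i}$. Then $\varphi:=\sum_ic_i\varphi^i$ is $C^\infty$ and flat.

Consider a periodic process with $\|x\|_\infty\le1$, and let $v=v(x)$. If the $i$-th cutoff is nonzero at time $t$, then $|\Lambda_i\xi(t)|>2^{-i}$, and hence

$$|\Lambda_i\xi(t)-t\cdot v|\le\eta2^{-i}\le\eta|\Lambda_i\xi(t)| .$$

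By (3.5), this forces $v\ne0$ and $\operatorname{Re}\langle\varphi^i(\xi(t)),\Psi(t\cdot v)\rangle>0$.

Suppose that $v\ne0$. Then $\Lambda_i\xi(t)\to t\cdot v\ne0$, so at each time the cutoffs are nonzero for all large $i$. Every term of $\operatorname{Re}\langle\varphi(\xi(t)),\Psi(t\cdot v)\rangle$ is nonnegative, and some are positive. This holds for all $t$ and contradicts (3.8).

Therefore $v=0$. Consequently all cutoffs vanish, and $\varphi(\xi(t))\equiv0$. Thus $x$ solves (2.1) with $\psi=0$, and $\hat x_k\in\mathcal N_k$ by (2.2). By (3.3) and conjugation, $\Pi_k(\hat x_k)\ge0$ for all $k\in\mathbb Z$. The Fejér means of $x$ converge to $x$ in $L^2(0,\tau;X)$, so

$$2J=Mq(x,x)=\lim_{n\to\infty}\sum_{|k|<n}(1-|k|/n)^2\,\Pi_k(\hat x_k)\ge0 .$$

If $N=0$, take $Z=\{0\}$ and $\tilde f(x)=f'(0)x$. Then all $\Pi_k$ are nonnegative, and the last formula applies directly. □

Theorem 2.4, Lemma 2.5 and Theorem 3.2 together answer the question of the introduction.

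**Corollary 3.5** Let $x^0$ be locally optimal among steady states. Then the origin is locally proper in every realization if and only if (1.7) holds.

**Remark:** The distribution of the harmonics matters as well as their number. Let $r_0=n_0=0$, and let all multiplicities be one. Negative harmonics $2,4$ and uncontrollable modes at $1,4$ force local properness, as $d=2$ shows. Negative harmonics $2,3$ and uncontrollable modes at $1,6$ do not. Here $\Psi$ is obtained by normalizing the standard equivariant map $(v_1,v_2)\mapsto(\bar v_1v_2,\ v_1^3+v_2^2)$.

The result has a quantitative form. Let $U$, and hence $X$, be a Hilbert space. Define the *gain* of a realization by

$$\Gamma:=\limsup\frac{-2J}{\|x\|_2^2},$$

taken over periodic processes with $x\ne0$ tending uniformly to the origin. For $\mu\ge0$ let $n_k(\mu)$ be defined like $n_k$, with $\Pi_k(x)+\mu|x|^2$ in place of $\Pi_k(x)$. Put

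$$\mu^*:=\sup\Big\{\mu\ge0:\ \sum_{j\ge1}n_{jd}(\mu)>\sum_{j\ge1}r_{jd}\ \text{ for some }d\ge1\Big\}.$$

**Corollary 3.6** Let $U$ be a Hilbert space, let $n_0=0$, and assume (1.7). Then $0<\mu^*<\infty$. Every realization has $\Gamma\ge\mu^*$, and some realization has $\Gamma=\mu^*$.

*Proof:* The numbers $n_k(\mu)$ are nonincreasing in $\mu$ and vanish for large $\mu$. Negative definiteness on a finite dimensional subspace is an open condition. Hence the set defining $\mu^*$ is $[0,\mu^*)$, with $0<\mu^*<\infty$.

For $0\le\mu<\mu^*$, add $\frac\mu2|x|^2$ to the integrand of a realization and apply Theorem 2.4. This gives $\Gamma\ge\mu$.

For $\mu=\mu^*$ condition (1.7) fails, so Theorem 3.2 applies to the problem with integrand $g+\frac{\mu^*}2|x|^2$. Subtract $\frac{\mu^*}2|x|^2$ from the integrand it provides. The result is a realization of the original data with $\Gamma\le\mu^*$. □

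In terms of eigenvalues, one lists the negative eigenvalues of $\Pi_d,\Pi_{2d},\dots$ together and discards the $r_d+r_{2d}+\dots$ most negative ones. The most negative remaining one, optimized over $d$, gives the guaranteed gain.

For nondegenerate ordinary differential systems a finite filter suffices.

**Theorem 3.7** Let $Y$ and $U$ be finite dimensional, let $r_0=n_0=0$, and assume (3.2). Suppose that $\partial_u\partial_uH(0)$ is positive definite and that every $\Pi_k$, $k\ge0$, is nondegenerate on $\mathcal N_k$. Then there are $c>0$ and a realization of the form (3.1) with $\dim Z<\infty$, in which $J\ge c\|x\|_2^2$ for all periodic processes with sufficiently small $\|x\|_\infty$.

*Proof:* Use a Euclidean norm on $X$. By (3.3) and nondegeneracy, the form

$$\Pi_k(x)+2\sum_{k_j=k}|\ell_j(x)|^2$$

is positive definite on $\mathcal N_k$ for each $k\ge0$. For large $k$, elements of $\mathcal N_k$ satisfy $|y|=O(1/k)|u|$. Since $\partial_u\partial_uH(0)$ is positive definite, these forms have a common lower bound $\gamma|x|^2$ with $\gamma>0$. By Parseval's identity, every periodic solution $h$ of (2.1) with $\psi=0$ satisfies

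(3.9) $\quad Mq(h,h)\ge\gamma\|h\|_2^2-4|v(h)|^2 .$

If $N=0$, the linear system has the required property. Otherwise choose $\delta>0$ such that $\alpha:=\delta(1+1/\eta)$ satisfies $4\alpha^2\le\gamma/2$. Take $\Lambda$ from Lemma 3.3, and retain in (3.4) only the coordinates on which $\Lambda$ depends. In (3.6) put

$$\varphi(\xi):=e^{-1/|\Lambda\xi|^2}\Phi(\Lambda\xi),$$

with value zero where $\Lambda\xi=0$. This map is $C^\infty$ and flat.

We claim that every periodic process has $|v(x)|\le\alpha\|x\|_2$. Otherwise, for all $t$,

$$|\Lambda\xi(t)|>\delta\|x\|_2/\eta\ge|\Lambda\xi(t)-t\cdot v|/\eta ,$$

and (3.5) contradicts (3.8).

It follows that $|\Lambda\xi(t)|\le(\alpha+\delta)\|x\|_2$. Hence $\psi:=E\varphi(\xi)$ satisfies $\|\psi\|_\infty=O(\|x\|_2^3)$. By (2.3) we have $P\psi=0$, so $h:=x-G\psi$ solves the unforced linearized equation. Now (3.7) and (3.9) give

$$J\ge\tfrac12(\gamma-4\alpha^2)\|x\|_2^2-O(\|x\|_2^3)\ge\tfrac\gamma4\|x\|_2^2-O(\|x\|_2^3).\qquad\square$$

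**Remark:** The converse concerns what the data in Definition 3.1 imply. When (1.7) fails, a particular problem may still be locally proper because of its other Taylor coefficients. We do not claim that (1.7) remains necessary if additional states are forbidden, or if $f$ is required to be analytic.

## 4. AN EXAMPLE

Let $\tau=2\pi$ and $\Omega=[-1,1]$. With state $(y_1,y_2,z)\in\mathbb R^2\times\mathbb C$ consider

$$y_1'=y_2,\qquad y_2'=u,\qquad z'=2iz+\phi(y_1),\qquad g=u^2-\beta y_2^2+y_1^2,$$

where $\phi$ is a real $C^2$ function with $\phi(0)=\phi'(0)=0$. The origin is an optimal steady state, with $p=0$. We have $r_2=1$, and $r_k=0$ for all other $k\ge0$. On $\mathcal N_k$,

$$\Pi_k=2(k^4-\beta k^2+1)|y_1|^2 .$$

The equation for $z$ has a periodic solution exactly when

(4.1) $\quad M[\phi(y_1(t))e^{-2it}]=0 .$

**The case $\beta=3$.** Here $n_1=1$, all other $n_k$ with $k\ge0$ vanish, and (1.7) fails. Take $\phi(y_1)=y_1^2$, and let $b_k$ be the Fourier coefficients of $y_1$. Then (4.1) reads $b_1^2=-2\sum_{k\ge0}\bar b_kb_{k+2}$. We use

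$$2|b_0b_2|\le\tfrac25|b_0|^2+\tfrac52|b_2|^2,\qquad 2|b_1b_3|\le\tfrac15|b_1|^2+5|b_3|^2,$$

and $2|b_kb_{k+2}|\le|b_k|^2+|b_{k+2}|^2$ for $k\ge2$. This gives

$$2|b_1|^2\le|b_0|^2+\tfrac{35}4|b_2|^2+15|b_3|^2+5\sum_{k\ge4}|b_k|^2 .$$

On the other hand,

$$J=|b_0|^2-2|b_1|^2+10|b_2|^2+110|b_3|^2+2\sum_{k\ge4}(k^4-3k^2+1)|b_k|^2 .$$

Hence $J\ge0$ for every periodic process, although $\Pi_1$ is negative.

Now add damping, replacing $2i$ by $2i-\delta$ with $\delta>0$. All $r_k$ then vanish, and the origin is locally proper. But the left hand side of (4.1) equals $\delta\hat z_2$, and the same estimate gives $J\ge-\frac52\delta\|z\|_\infty$. So the improvement available in a fixed neighbourhood tends to zero with $\delta$.

**The case $\beta=5$.** Now $n_1=n_2=1$, and (1.7) holds with $d=1$. The origin is locally proper for every $\phi$ as above. By Theorem 2.4, the improvement in a fixed neighbourhood stays bounded away from zero as the damping tends to zero.

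Take in particular $\phi(y_1)=\max(y_1,0)^3$, without damping. Since $\phi''(0)=0$, the abnormal multipliers belonging to $z$ have zero second variation. The necessary conditions recalled in the introduction are therefore satisfied at the origin.

Single sinusoids do not reveal the improvement either. Condition (4.1) fails for $y_1=\cos(t+\theta)$, because $\int_{-\pi/2}^{\pi/2}\cos^3t\,\cos2t\,dt=4/5$. It fails for $y_1=\cos(2t+\theta)$, because $M[\max(\cos2t,0)^4]>0$. Since $\phi$ is positively homogeneous, neither function is a tangent direction of periodic processes. The improving processes of Theorem 2.4 thus contain both harmonics, with comparable amplitudes.
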